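# Which Forecasts Can a Wrong Causal Model Bias, and by How Much?

Claude

*Autonomous unpublished manuscript*

**Abstract**

An agent fits a subjective directed acyclic graph to the long-run distribution of a finite collection of finite-valued variables. Spiegler showed that if the agent observes one signal, then his forecasts of all individual variables are correct on average, for every full-support distribution, exactly when the graph is perfect. I give a necessary and sufficient graphical condition for any set of signals and any set of forecast variables. I also show that a failure of the condition is never mild. The supremum, over full-support distributions, of the average error in the probability of an event is then at least $1/8$. It is at least $1-2/(\sqrt{m-1}+1)$ when every variable takes at least $m$ values. The first bound is the best possible for binary variables, and the second is the best possible up to $O(1/m)$.

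## 1 Introduction

People who form expectations usually watch several indicators and care about only a few outcomes. A union consults policy announcements and market prices in order to predict inflation. A lender reads several reports in order to predict one default. If these agents misunderstand causal relations, someone who deals with them will want to know which of their forecasts are wrong on average, and how wrong they can be.

Spiegler (2016a, 2020) studies an agent who fits a directed acyclic graph (DAG) to long-run data and then observes a signal. His main theorem states that the forecasts of all variables are unbiased, whatever the objective distribution, if and only if the DAG is *perfect*: any two parents of a node are linked. The theorem concerns a single signal and treats all forecasts together. For a particular forecast, Spiegler (2016a, Proposition 4) offers only a sufficient condition. The theorem also does not say whether some imperfect DAGs are almost harmless.

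*Example 1.1: Two indicators of inflation*

A central bank takes an action $a$. The private sector observes $a$ and a commodity-price index $z$, and forms a forecast $e$ of inflation $\pi$. The variables $a,\pi,z$ take values in $\{0,1\}$. Expected output equals the expected inflation surprise $E(\pi-e)$. The private sector's DAG is

$$a\rightarrow\pi\rightarrow z \tag{1}$$

This DAG is perfect, so a forecast based on either indicator alone would be unbiased.

Suppose the bank plays each action with probability $1/2$. Inflation is high for sure after $a=1$, and with probability $1/2$ after $a=0$. The index merely echoes the bank, so that $z=a$. The private sector treats the index as additional evidence. In the data, $z=0$ has probability $1$ under low inflation and $1/3$ under high inflation. Its forecast after $a=z=0$ is therefore $1/4$, instead of $1/2$. After $a=z=1$, its forecast is $1$. The average forecast is $5/8$, while average inflation is $3/4$, and so the bank gains $1/8$ in expected output.

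Thus, perfection does not suffice when there are several signals. The number $1/8$ also turns out to have a general role. No full-support distribution produces a larger bias in this example. Yet every combination of DAG, signals and forecast variables that admits any bias admits one arbitrarily close to $1/8$, or larger.

*Plan of the paper*

Section 2 sets up the model. Variables take finitely many values, and the objective distribution is restricted only to have full support. Section 3 solves Example 1.1.

Section 4 contains the main result, Proposition 2. For any DAG, any set of signals and any set of forecast variables, it gives a graphical condition that is necessary and sufficient for unbiasedness. When the condition fails, almost every distribution produces some bias, and the worst-case bias is at least

$$\lambda_m=\max\left\{\frac18,\;1-\frac{2}{\sqrt{m-1}+1}\right\} \tag{2}$$

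provided each variable takes at least $m$ values. The bound does not depend on the size of the graph, or on the distance between the misperception and the forecast variable. The reason is that every failure can be contracted to one of five configurations with at most four nodes. Spiegler's theorem follows as a corollary.

Section 5 shows that the bound is exact for $m=2$ and within $O(1/m)$ of the best constant in general. Section 6 characterizes conditional unbiasedness. For variables with at least three values, it also identifies all payoff functions that the agent evaluates correctly on average.

## 2 The Model

Let $N$ be a finite set. For $i\in N$, the variable $x_i$ takes values in a finite set $X_i$ with at least two elements. Write $x_M=(x_i)_{i\in M}$ and $X_M=\prod_{i\in M}X_i$. An *objective distribution* is a full-support distribution $p$ on $X_N$.

The agent has a DAG $R$ over $N$, and $R(i)$ denotes the set of parents of $i$. Two nodes are *linked* if one is a parent of the other. A *clique* is a set of pairwise linked nodes. A *v-collider* is a configuration $a\to c\leftarrow b$ in which the distinct nodes $a,b$ are not linked. I call $c$ its *head* and $a,b$ its *tails*. A DAG is *perfect* if it has no v-collider. Paths and connectedness ignore the direction of links, unless I speak of a directed path.

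As in Spiegler (2016b), the agent's belief is

$$p_R(x)=\prod_{i\in N}p(x_i\mid x_{R(i)}) \tag{3}$$

He observes $x_S$ for a set $S\subseteq N$ of *signals*, and updates $p_R$ by Bayes' rule. The signals are drawn from $p$, so his *average belief* is

$$\bar p(x)=p(x_S)\,p_R(x_{N-S}\mid x_S) \tag{4}$$

His average forecast of any function $f(x)$ is the expectation of $f$ under $\bar p$.

Let $T\subseteq N$ be a set of *targets*, namely the variables whose forecasts matter. The sets $S$ and $T$ may overlap, and $S$ may be empty.

**Definition 1** *The **worst-case bias** is*

$$B(R,S,T)=\sup_p\ \max_{F\subseteq X_T}\left|\bar p(x_T\in F)-p(x_T\in F)\right|$$

*Forecasts about $x_T$ are **unbiased** if $B(R,S,T)=0$.*

Spiegler's theorem concerns $S=\{0\}$ and the expected values of individual variables. Corollary 1 below shows that, for one target, using expected values leads to the same characterization. Spiegler also requires the agent's forecasts, viewed as additional variables, to agree with $p_R$. This does not restrict the distribution of $x_N$, because the forecasts can always be appended as functions of $x_S$.

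## 3 The "Two Indicators" Example

I begin by showing that the bank in Example 1.1 could do no better, even if it controlled the entire distribution.

**Proposition 1** *Let $R$ be given by (1), with binary variables. Then $B(R,\{a,z\},\{\pi\})=1/8$.*

**Proof.** Full-support approximations of the distribution in Example 1.1 give the lower bound. For the upper bound, fix $p$ and note that $p_R=p(\pi)p(a\mid\pi)p(z\mid\pi)$. Let

$$u_{az}=p_R(a,\pi=1,z),\qquad v_{az}=p_R(a,\pi=0,z),\qquad g_{az}=\frac{u_{az}}{u_{az}+v_{az}}$$

The tables $u$ and $v$ have rank one, so we may define

$$U=\sqrt{u_{11}u_{00}}=\sqrt{u_{10}u_{01}},\qquad V=\sqrt{v_{11}v_{00}}=\sqrt{v_{10}v_{01}}$$

For each $\pi$, the tables $p(\cdot,\pi,\cdot)$ and $p_R(\cdot,\pi,\cdot)$ have the same row and column sums. Their difference is therefore $(-1)^{a+z}c_\pi$ for some number $c_\pi$. Nonnegativity of $p$ gives $|c_1|\le U$ and $|c_0|\le V$. Since $\sum_{a,z}p_R(a,z)g_{az}=p(\pi=1)$, the bias equals $(c_0+c_1)\Delta$, where

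$$\Delta=g_{11}+g_{00}-g_{10}-g_{01}$$

By relabeling the values of $\pi$, assume $U\le V$. Relabeling the values of $a$ reverses the sign of $\Delta$ and preserves $U$ and $V$, so assume also that $\Delta\ge0$.

Put $w=U/V\le1$. The odds $o=u_{10}/v_{10}$ and $o'=u_{01}/v_{01}$ have product $w^2$, so $o+o'\ge2w$. Hence

$$g_{10}+g_{01}=1-\frac{1-w^2}{1+w^2+o+o'}\ge\frac{2w}{1+w}=\frac{2U}{U+V}$$

The absolute bias is thus at most $(U+V)(g_{11}+g_{00})-2U$.

For $j=0,1$, write $(\sqrt{u_{jj}},\sqrt{v_{jj}})=\rho_j(\sin\theta_j,\cos\theta_j)$ with $\theta_j$ acute. Let $\delta=\theta_1-\theta_0$ and $\sigma=\theta_1+\theta_0$. Then

$$U+V=\rho_0\rho_1\cos\delta,\qquad 2U=\rho_0\rho_1(\cos\delta-\cos\sigma),\qquad g_{11}+g_{00}=1-\cos\sigma\cos\delta$$

Our bound on the bias becomes $\rho_0\rho_1\cos\sigma\sin^2\delta$. Because the entries of $u$ and $v$ sum to one,

$$1\ge\rho_0^2+\rho_1^2+2(U+V)\ge2\rho_0\rho_1(1+\cos\delta)$$

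Finally, $\cos\sigma\le\cos\delta$ and $\cos\delta>0$. The absolute bias is therefore at most $\frac12\cos\delta\,(1-\cos\delta)\le\frac18$. ■

## 4 General Analysis

Fix $R$, $S$ and $T$. Let $A$ consist of the nodes in $S\cup T$ and all their ancestors. Let $C$ consist of the nodes that can be reached from $T-S$ by a path inside $A-S$, including $T-S$ itself. Thus, $C$ is the unobserved region around the targets. A signal is *active* if it is linked to a node in $C$. It is *diagnostic* if it has a parent in $C$.

**Definition 2** *The set $T$ is **protected** if the following conditions hold.*

*(i) Every node in $T-S$ is linked to every other node in $T$.*

*(ii) No v-collider has its head in $A$ and a tail in $C$.*

*(iii) Every diagnostic signal is linked to every other active signal.*

The definition can be checked by two graph searches and an inspection of pairs and triples of nodes. Example 1.1 violates (iii), because $z$ is diagnostic and is not linked to the active signal $a$.

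Protection does not require the ancestors of the target to form a perfect DAG. For instance, suppose that $R$ consists of $1\to0\leftarrow2$ and $0\to3\to4$, and that $S=\{0\}$. Then $\{4\}$ is protected, although the sufficient condition in Spiegler (2016a, Proposition 4) fails.

*Cliques and roots*

The first lemma is known (see Corollary 1 and Lemma 1 in Spiegler (2016a)). I include its short proof.

**Lemma 1** *If $Q$ is a perfect DAG and $M$ is a clique in $Q$, then $p_Q(x_M)=p(x_M)$.*

**Proof.** Order the nodes so that parents precede children, and use induction on the position of the last node $i$ of $M$. We have $M\subseteq Q(i)\cup\{i\}$. The set $Q(i)$ is a possibly empty clique of earlier nodes, so $p_Q(x_{Q(i)})=p(x_{Q(i)})$. Multiply this by $p_Q(x_i\mid x_{Q(i)})=p(x_i\mid x_{Q(i)})$ and sum out the variables outside $M$. ■

A *root* of a set $K$ of nodes is a member of $K$ that has no parent in $K$. If $K$ has only one root, then every member of $K$ is reached from it by a directed path inside $K$.

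**Lemma 2** *Let $K$ be nonempty and connected. Suppose that no v-collider has both its head and a tail in $K$. Then $K$ has exactly one root $r$. Moreover, every node outside $K$ that is linked to a node in $K$, but has no parent in $K$, is a parent of $r$.*

**Proof.** A root exists by acyclicity. If there were two, take a shortest path between them inside $K$. At each end, the arrow points away from the endpoint, so two arrows of the path meet head to head. Their tails are unlinked because the path is shortest, a contradiction.

Let $s\notin K$ have no parent in $K$, and let $s\to c$ with $c\in K$. If $c\ne r$, then $c$ has a parent $c'\in K$. By assumption $s$ and $c'$ are linked, and so $s\to c'$. Repeating this step leads to $r$. ■

*Contractions*

A *block* is a set of nodes with exactly one root. Take any family of disjoint blocks, which need not cover $N$. Define a graph $R'$ whose nodes are these blocks, with a link $K\to L$ whenever the root of $L$ has a parent in $K$. Such a link makes the root of $K$ a proper ancestor of the root of $L$. Therefore, **$R'$ is acyclic**.

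Let $S'$ be the set of blocks that contain a signal. Let $T'$ be any set of blocks, each of which contains a target. I call $(R',S',T')$ a *contraction* of $(R,S,T)$.

Suppose that every $X_i$ has at least $m$ elements. Choose any $m$ of them and label them $0,\dots,m-1$. Give each block $K$ a variable $y_K\in\{0,\dots,m-1\}$. The *copying map* $\phi$ sends $y$ to the profile $x$ in which $x_i=y_K$ for $i\in K$, and $x_i=0$ for nodes outside the blocks.

**Lemma 3** *For every full-support distribution $q$ of $y$, there are objective distributions $p^\varepsilon$ such that, as $\varepsilon\to0$, $p^\varepsilon$ and $\bar p^\varepsilon$ converge to the images under $\phi$ of $q$ and $\bar q$, respectively. Here $\bar q$ is computed from $R'$ and $S'$. Consequently, $B(R,S,T)\ge B(R',S',T')$, where the latter is computed with $m$-valued variables.*

**Proof.** Let $p^0$ be the image of $q$. Let $p^\varepsilon$ be the mixture of $p^0$ and the uniform distribution, with weight $\varepsilon$ on the latter.

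Fix $x=\phi(y)$. Since $p^0(x)>0$, each factor $p^\varepsilon(x_i\mid x_{R(i)})$ converges to $p^0(x_i\mid x_{R(i)})$. This limit is $1$ if $i$ is outside the blocks. It is also $1$ if $i$ has a parent in its own block. If $i$ is the root of $K$, the limit is $q(y_K\mid y_{R'(K)})$. Thus $p_R^\varepsilon(\phi(y))\to q_{R'}(y)$. These limits sum to one, so the probability of all other profiles vanishes.

It follows that, at $x=\phi(y)$, we have $p_R^\varepsilon(x_S)\to q_{R'}(y_{S'})>0$ and $p^\varepsilon(x_S)\to q(y_{S'})$. By (4), $\bar p^\varepsilon(\phi(y))\to\bar q(y)$, and these limits again sum to one. The last assertion holds because $y_{T'}$ can be read from $x_T$ on the image of $\phi$. ■

The next table defines five *basic configurations*. The notation $a-t-b$ stands for any of $a\to t\to b$, $a\leftarrow t\leftarrow b$ and $a\leftarrow t\to b$. There are no links other than those listed.

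| | Links | Signals | Targets |
|---|---|---|---|
| I | none, on the nodes $t,b$ | $\varnothing$ or $\{b\}$ | $\{t,b\}$ |
| II | $a\to t\leftarrow b$ | $\varnothing$ or $\{b\}$ | $\{t\}$ |
| III | $t\to s\leftarrow b$ | $\{s\}$ or $\{s,b\}$ | $\{t\}$ |
| IV | $a-t-b$ | $\{a,b\}$ | $\{t\}$ |
| V | $a-t-b$, $\ a\to s\leftarrow b$, and possibly $t\to s$ | $\{s\}$ or $\{s,b\}$ | $\{t\}$ |

**Lemma 4** *With $m$-valued variables, every basic configuration has worst-case bias at least $\lambda_m$.*

**Proof.** I describe limits of objective distributions. In II, III and V, the common child of the v-collider follows a deterministic rule that depends on its two tails. To obtain full support, let this child follow the rule with probability $1-\varepsilon$ and be uniform otherwise. In all five cases, mix the distribution of the remaining variables with the uniform one, using weight $\varepsilon$. The child's factor in (3) then converges to the rule at every profile of its parents. Every posterior below conditions on an event whose limiting subjective probability is positive.

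Put $k=m-1$.

**I.** Let $x_t=x_b$ be uniform. The event $x_t=x_b$ has objective probability $1$ and average subjective probability $1/m$. The bias is $1-1/m\ge\lambda_m$.

**II.** Let $x_a=x_b$ be uniform. The rule sets $x_t=1$ if $x_a=x_b$, and $x_t=0$ otherwise. Since $p_R(x_b)=p(x_b)$, we have $\bar p=p_R$. The bias for the event $x_t=1$ is again $1-1/m$.

**III.** Let $x_t=x_b$. Their common value is $0$ with probability $\alpha=1/(\sqrt k+1)$, and is otherwise uniform on $\{1,\dots,k\}$. The rule sets $x_s=1$ if $x_t=0$ or $x_t=x_b$, and $x_s=0$ otherwise. Objectively, $x_s=1$ always.

The agent regards $x_t$ and $x_b$ as independent. If he observes only $x_s$, his posterior on $x_t=0$ is

$$\frac{\alpha}{\alpha+(1-\alpha)^2/k}$$

If he also observes $x_b$, the posterior is $1$ when $x_b=0$. Otherwise it is

$$\frac{\alpha}{\alpha+(1-\alpha)/k}=1-\alpha \tag{5}$$

For either signal set, the average posterior is at least $1-\alpha$. The bias is therefore at least $1-2\alpha$, which equals $\lambda_m$ when $k\ge2$. When $k=1$, we have $\alpha=1/2$, and the two average posteriors are $2/3$ and $3/4$. The bias then exceeds $1/8$.

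**IV and V.** With probability $\alpha$, let $x_t=x_a=x_b$ be uniform on $\{1,\dots,k\}$. Otherwise, let $x_t=0$ and $x_a=x_b$, where the common value equals each of $1,\dots,k$ with probability $\beta$, and equals $0$ with probability $1-k\beta$. In V, the rule sets $x_s=1$ if $x_a=x_b\ne0$, and $x_s=0$ otherwise.

For each orientation of $a-t-b$, the agent's belief over these three variables is $p(x_t)p(x_a\mid x_t)p(x_b\mid x_t)$. For every $j\ne0$, he therefore assigns probability $\alpha/k$ to the event $\{x_t\ne0,\ x_a=x_b=j\}$. He assigns probability $(1-\alpha)\beta^2$ to $\{x_t=0,\ x_a=x_b=j\}$. Thus, whenever $x_a=x_b\ne0$, his posterior on $x_t\ne0$ is

$$g=\frac{\alpha}{\alpha+(1-\alpha)k\beta^2}$$

for each of the three possible signal sets. The bias is at least $[\alpha+(1-\alpha)k\beta]\,g-\alpha$.

For $k=1$, take $\alpha=1/4$ and $\beta=1/3$, which gives $1/8$. For $k\ge2$, take $\alpha=1/(\sqrt k+1)$ and $\beta=1/k$. By (5), this gives $1-2\alpha=\lambda_m$. ■

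The following lemma is the combinatorial core of the argument.

**Lemma 5** *If $T$ is not protected, then some basic configuration is a contraction of $(R,S,T)$.*

**Proof.** If (i) fails, two singleton blocks give configuration I. So assume that (i) holds. Then $T-S$ is a clique, and it is nonempty because subsets of $S$ are protected. Let $t$ be its last node, so that its other nodes are parents of $t$. It follows that $A$ consists of $S\cup\{t\}$ and their ancestors, and that $C$ is the connected component of $t$ in $A-S$. In each contraction below, the only target is the block containing $t$.

**Case 1: (ii) holds.** Then (iii) fails, so a diagnostic signal $s$ is not linked to another active signal $s'$. By Lemma 2, $C$ is a block. Use the blocks $C,\{s\},\{s'\}$. We have $C\to\{s\}$. If $s'$ is diagnostic, then $C\to\{s'\}$. Otherwise, Lemma 2 gives $\{s'\}\to C$. Acyclicity excludes the reverse links, and we obtain IV.

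**Case 2: some v-collider $a\to c\leftarrow b$ with $a\notin S$ has a directed path from $c$ to $t$ that contains no signal.** The path may consist of $c=t$ alone. It is a block with root $c$, and it avoids $a$ and $b$ by acyclicity. This block, together with $\{a\}$ and $\{b\}$, gives II.

**Case 3: (ii) fails and Case 2 does not apply.** Among the v-colliders $a\to c\leftarrow b$ with $c\in A$ and $a\in C$, choose one that minimizes the distance from $t$ to $a$ inside $C$. Let $\Pi$ be a shortest path from $t$ to $a$ inside $C$. By this choice, no node of $\Pi$ other than $a$ is a tail of a v-collider with head in $A$.

In particular, $b\notin\Pi$. Also, no two arrows along $\Pi$ meet head to head. Otherwise their tails, which are unlinked because $\Pi$ is shortest, would contradict our choice. Hence $\Pi$ contains a node $h$ such that all arrows along $\Pi$ point away from $h$. Thus $\Pi$ is a block with root $h$, and each of its nodes has a directed path inside $\Pi$ to $t$ or to $a$.

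Since $c\in A$, there is a directed path from $c$ to $S\cup\{t\}$. Stop it at its first node in this set, and call the result $\Gamma$. Because Case 2 does not apply, $\Gamma$ ends at a signal, which is its only signal. The path $\Gamma$ is a block with root $c$, and it avoids $b$ by acyclicity.

The paths $\Gamma$ and $\Pi$ are disjoint. A common node would not be a signal, so it would be reached from $c$ by a directed path without signals. Continuing inside $\Pi$, we would reach either $t$, which puts us in Case 2, or $a$, which creates a cycle.

Suppose first that $b$ is not a parent of $h$ and has no parent in $\Pi$. Use the blocks $\Pi,\{b\},\Gamma$. The first two are unlinked, and both point into $\Gamma$. This is III.

Suppose instead that $b$ is a parent of $h$ or has a parent in $\Pi$. Since $a$ and $b$ are unlinked, $\Pi'=\Pi-\{a\}$ is nonempty, and it contains $t$. There are two possibilities.

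- If $h\ne a$, then $\Pi'$ is a block with root $h$, and $\Pi'\to\{a\}$. By our supposition, $\Pi'$ and $\{b\}$ are linked in one direction or the other.
- If $h=a$, then $\Pi'$ is a block whose root is a child of $a$, so $\{a\}\to\Pi'$. As $b$ is not linked to $a$, it must have a parent in $\Pi'$. Thus $\Pi'\to\{b\}$.

Use the blocks $\Pi',\{a\},\{b\},\Gamma$. In both possibilities we have $\{a\}-\Pi'-\{b\}$ in the notation of the table, and $\{a\}\to\Gamma\leftarrow\{b\}$. There is a directed path from $\Pi'$ to $\Gamma$, so acyclicity excludes any further link except $\Pi'\to\Gamma$. The block $\Gamma$ contains a signal, while $\Pi'$ and $\{a\}$ do not. This is V. ■

*The main result*

**Proposition 2** *Let $R$ be any DAG and let $S,T\subseteq N$. Suppose that each $X_i$ is finite and has at least $m\ge2$ elements. The following statements are equivalent.*

*(a) Forecasts about $x_T$ are unbiased.*

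*(b) $T$ is protected.*

*(c) No basic configuration is a contraction of $(R,S,T)$.*

*If these statements fail, then $B(R,S,T)\ge\lambda_m$. Moreover, the objective distributions for which $\bar p$ and $p$ have the same marginal on $X_T$ then form a set of Lebesgue measure zero.*

**Proof.** Lemma 5 shows that (c) implies (b). Lemmas 3 and 4 show that $B(R,S,T)\ge\lambda_m$ when (c) fails, and hence that (a) implies (c).

If (a) fails, some difference $\bar p(x_T)-p(x_T)$ is a nonzero rational function of $p$, whose denominator does not vanish on the interior of the simplex. Its zero set has measure zero.

It remains to show that (b) implies (a). This is immediate from (4) if $T\subseteq S$, so suppose that $T-S$ is nonempty. By (i), $C$ is connected. By (ii) and Lemma 2, it has a unique root $r$. Let $D$ be the set of diagnostic signals and $G$ the set of other active signals. Each node in $G$ is a parent of $r$. Put $W=C\cup D\cup G$.

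*Step 1: Only the nodes in $W$ matter.* Every parent of a node in $C$ belongs to $W$, by the definitions of $C$ and of an active signal. A node in $D$ has a parent in $C$. By (ii), each of its other parents is linked to that parent, and therefore also belongs to $W$. Thus

$$H(x_W)=\prod_{i\in C\cup D}p(x_i\mid x_{R(i)})$$

is indeed a function of $x_W$.

Since $A$ contains the parents of its members, $p_R(x_A)$ is the product of the factors in (3) with $i\in A$. Any node in $A$ with a parent in $C$ belongs to $C\cup D$. The factors outside $H$ therefore do not involve $x_C$, and

$$p_R(x_C\mid x_S)=\frac{H(x_C,x_{D\cup G})}{\sum_{x'_C}H(x'_C,x_{D\cup G})} \tag{6}$$

*Step 2: An auxiliary DAG yields the same posterior.* Define $Q$ over $W$ as follows. Order $G$ arbitrarily, and let the parents of each node in $G$ be its predecessors in that order. For $i\in C\cup D$, let $Q(i)=R(i)$. No link enters $G$ from outside, so $Q$ is acyclic. By the chain rule, $p_Q(x_W)=p(x_G)H(x_W)$. Hence (6) equals $p_Q(x_C\mid x_{D\cup G})$.

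*Step 3: $Q$ is perfect, and both $D\cup G$ and $T$ are cliques in $Q$.* I first check that two nodes of $W$ that are linked in $R$ are linked in $Q$. Links into $C\cup D$ are retained, and $G$ is a clique in $Q$. By the definition of $G$, there is no link in $R$ from $C$ into $G$. There is also none from $D$ into $G$, because each node in $G$ is a parent of $r$, and $r$ is an ancestor of each node in $D$.

By (iii), it follows that $D\cup G$ is a clique in $Q$. By (i), we have $T\cap S\subseteq D\cup G$, and $T$ is a clique in $Q$ as well.

Now take two parents of a node in $Q$. If one is in $C$, their common child is in $C\cup D$, and they are linked by (ii). Otherwise, both are in the clique $D\cup G$. Thus $Q$ is perfect.

*Step 4: Averaging.* By Step 2, and by Lemma 1 applied to $D\cup G$,

$$\bar p(x_W)=p(x_{D\cup G})\,p_Q(x_C\mid x_{D\cup G})=p_Q(x_W)$$

Applying Lemma 1 to $T$ gives $\bar p(x_T)=p_Q(x_T)=p(x_T)$. ■

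*Forecasts of individual variables*

The first corollary translates the result into expected values.

**Corollary 1** *Let $f$ be a nonconstant function of $x_t$, for example $x_t$ itself. The average forecast of $f$ is correct for every objective distribution if and only if $\{t\}$ is protected. Otherwise, it is incorrect for almost every objective distribution, and the supremum of its absolute error is at least $(\max f-\min f)/8$.*

**Proof.** Sufficiency follows from Proposition 2. If $\{t\}$ is unprotected, apply Lemmas 3–5 with $m=2$, choosing a maximizer and a minimizer of $f$ as the two labeled values of $x_t$. The error is then a nonzero rational function of $p$, which gives the claim about almost every distribution. ■

The second corollary answers Spiegler's original question for any set of signals.

**Corollary 2** *Forecasts about every individual variable are unbiased if and only if both of the following hold.*

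*(1) Both tails of every v-collider are signals.*

*(2) For every connected component $K$ of $N-S$, each signal with a parent in $K$ is linked to every other signal that is linked to a node in $K$.*

**Proof.** (**If**). For any $t\notin S$, the set $C$ is contained in one component $K$. Thus (1) and (2) imply (ii) and (iii).

(**Only if**). Suppose that $a\to c\leftarrow b$ is a v-collider with $a\notin S$. Condition (ii) fails for the target $c$ if $c\notin S$, and for the target $a$ if $c\in S$. This proves (1).

Lemma 2 now applies to every component $K$. Take its root $r$ as the target. Any node of $K$ that is a parent of a signal is reached from $r$ by a directed path inside $K\cap A$, and so it belongs to $C$. Every signal with a parent in $K$ is therefore diagnostic. Every other signal linked to a node in $K$ is a parent of $r$, and is therefore active. Hence (iii) implies (2). ■

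With a single signal, (1) says that $R$ is perfect and (2) is vacuous. This is Spiegler's theorem.

## 5 The Size of the Bias

Let $\gamma_m$ be the infimum of $B(R,S,T)$ over all DAGs, signal sets and unprotected target sets, when every variable takes exactly $m$ values.

**Proposition 3** *We have $\gamma_2=1/8$. For every $m\ge2$,*

$$1-\frac{2}{\sqrt{m-1}+1}\ \le\ \gamma_m\ \le\ 1-\frac{2}{\sqrt{m-1}+2}$$

*In particular, $\gamma_m=1-2/\sqrt m+O(1/m)$.*

**Proof.** The lower bounds follow from Proposition 2, and Proposition 1 gives $\gamma_2\le1/8$. For the remaining bound, take $R:1\to0\leftarrow2$, with $S=\{0\}$ and $T=\{1\}$. Put $k=m-1$.

Fix $p$ and a nonempty proper subset $F\subset X_1$, and let $\alpha=p(x_1\in F)$. Because we may pass to complements, it suffices to bound $\bar p(x_1\in F)-\alpha$ from above. For each value $s$ of $x_0$, define

$$u_s=p_R(x_1\in F,s),\qquad v_s=p_R(x_1\notin F,s),\qquad w_s=p(x_1\notin F,s)$$

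Then $\sum_su_s=\alpha$ and $\sum_sw_s=1-\alpha$. Since $p(s)\ge w_s$,

$$\bar p(x_1\in F)-\alpha=\sum_s\left(w_s-p(s)\frac{v_s}{u_s+v_s}\right)\le\sum_sw_s\frac{y_s^2}{1+y_s^2} \tag{7}$$

where $y_s=\sqrt{u_s/v_s}$.

The numbers $w_s$ and $v_s$ are obtained by summing $p(s\mid x_1,x_2)$ over $x_1\notin F$ and $x_2$, with weights $p(x_1,x_2)$ and $p(x_1)p(x_2)$ respectively. Applying the Cauchy–Schwarz inequality for each $s$ and then summing gives

$$\sum_s\frac{w_s^2}{v_s}\le\sum_{x_1\notin F}\sum_{x_2}\frac{p(x_1,x_2)^2}{p(x_1)p(x_2)}\le\sum_{x_1\notin F}\sum_{x_2}p(x_2\mid x_1)\le k$$

A second application gives $\sum_sw_sy_s\le\sqrt{k\alpha}$.

Define $\psi(y)=y/2$ for $0\le y\le1$, and $\psi(y)=y^2/(1+y^2)$ for $y\ge1$. This function is increasing and concave, and it is at least $y^2/(1+y^2)$ everywhere. By Jensen's inequality, (7) is at most $(1-\alpha)\psi(y^*)$, where $y^*=\sqrt{k\alpha}/(1-\alpha)$.

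If $y^*\ge1$, the reciprocal of this bound is

$$\frac1{k\alpha}+\frac1{1-\alpha}-\frac1k\ \ge\ \left(1+\frac1{\sqrt k}\right)^2-\frac1k=1+\frac2{\sqrt k}$$

If $y^*<1$, the bound equals $\sqrt{k\alpha}/2$, and $\sqrt{k\alpha}+\alpha<1$. The left side of this inequality increases in $\alpha$ and exceeds one at $\sqrt\alpha=2/(\sqrt k+2)$. Hence $\sqrt\alpha<2/(\sqrt k+2)$.

In both cases, the bias is at most $\sqrt k/(\sqrt k+2)$. ■

The DAG in this proof has one signal and is symmetric in its two unobserved variables. The asymptotic bound is therefore sharp even in Spiegler's setting, with a single signal and the worst of all individual forecasts. As variables become richer, a set of targets is either never forecast with bias, or is open to a bias that approaches the maximum of one.

## 6 Conditional Forecast Errors

An outsider who sees some of the agent's signals may be able to predict the agent's error, even if that error is zero on average. Allowing $T$ to overlap with $S$ settles when this can happen.

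**Corollary 3** *Let $t\notin S$ and $M\subseteq S$. The forecast error for every function of $x_t$ has mean zero conditional on $x_M$, for every objective distribution, if and only if $\{t\}$ is protected and $t$ is linked to every node in $M$.*

**Proof.** Since $\bar p(x_M)=p(x_M)$, the requirement is that forecasts about $x_{\{t\}\cup M}$ are unbiased. The target sets $\{t\}$ and $\{t\}\cup M$ generate the same sets $A$ and $C$. Now apply Proposition 2. ■

One might also hope to design a payoff, depending on many variables, in which different errors offset each other. When every variable has at least three values, the only payoffs that are unbiased for all distributions are the obvious ones.

**Proposition 4** *Suppose that $|X_i|\ge3$ for every $i$. The average forecast of $f:X_N\to\mathbb R$ is correct for every objective distribution if and only if $f$ is a sum of functions, each of which depends only on a protected set of variables.*

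**Proof.** (**If**). This follows from Proposition 2 and linearity.

(**Only if**). Let $\mathcal V$ be the linear space of functions whose average forecast is always correct. The map $p\mapsto\bar p$ commutes with permutations of the values of any variable, so $\mathcal V$ is invariant under these permutations. It is therefore invariant under the operator $J_i$ that averages uniformly over $x_i$. For $f\in\mathcal V$, write

$$f=\sum_{T\subseteq N}f_T,\qquad f_T=\prod_{i\in T}(I-J_i)\prod_{i\notin T}J_i\,f$$

where $I$ is the identity. Each $f_T$ belongs to $\mathcal V$ and depends only on $x_T$. It suffices to show that $T$ is protected whenever $f_T\ne0$. We may assume that $T$ is nonempty.

For $a,b\in X_T$, let $\tau_i$ swap the values $a_i$ and $b_i$. Then $\prod_{i\in T}(I-\tau_i)f_T$ belongs to $\mathcal V$. It equals $d(a,b)\,\chi_{a,b}$, where

$$\chi_{a,b}(x)=\prod_{i\in T}\left(\mathbf 1[x_i=a_i]-\mathbf 1[x_i=b_i]\right)$$

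and $d(a,b)$ is the mixed difference of $f_T$ between $a$ and $b$. The uniform average of $d(a,b)$ over $b$ is $f_T(a)$. Thus $d(a,b)\ne0$ for some $a,b$, which must differ in every coordinate. By permutation invariance, $\mathcal V$ contains $\chi_{a,b}$ for all $a,b$ that differ in every coordinate.

Suppose that $T$ is unprotected, and apply Lemmas 3–5 with $m=2$. We obtain distributions such that the limits of $p^\varepsilon$ and $\bar p^\varepsilon$ use only the two labeled values of each variable, and assign different probabilities to some $a\in X_T$. Choose each $b_i$ to be a third value. On the supports of the two limits, $\chi_{a,b}$ is the indicator of $x_T=a$. Its average forecast is therefore incorrect for small $\varepsilon$, a contradiction. ■

## 7 Discussion

### 7.1 More Information

An additional signal can either create or remove a bias. In Example 1.1, inflation is protected under each indicator separately, but not under both. In contrast, consider $a\to t\leftarrow b$. The target $t$ is unprotected when the agent observes at most one of its parents, and protected when he observes both. Neglecting a correlation between two causes does no harm when the agent sees both causes and reasons only toward their consequence.

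### 7.2 Restricted Environments

All lower bounds in this paper are suprema over full-support distributions, and the constructions approach the boundary of the simplex. A principal who controls only part of the distribution may achieve less. If the objective distribution is restricted, for instance by a true DAG, protection remains sufficient for unbiasedness but need not be necessary. The linear-normal results in Spiegler (2016a, Section 5) illustrate how much a restriction can matter.

### 7.3 Related Literature

The closest work is Spiegler (2016a) and its published version, Spiegler (2020). The question, the model and Lemma 1 come from there and from Spiegler (2016b). Spiegler's sufficiency argument also covers a perfect DAG whose signals form a clique, and I claim no novelty for that case. Step 4 of Proposition 2 is that argument. His necessity proof isolates one v-collider by making the other variables independent, and uses nearly perfect correlation among the remaining ones. Lemma 3 extends this device to blocks. To my knowledge, the characterization for arbitrary signals and targets, the reduction to five configurations, and the sharp graph-independent bounds are new. Ambuehl et al. (2026) survey the field.

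Several tools are standard. Discarding factors that are irrelevant to a posterior, as in Step 1, follows Lauritzen et al. (1990) and Shachter (1998). The use of a nonzero polynomial to obtain a measure-zero statement is familiar from Meek (1995). The decomposition in Proposition 4 is the analysis-of-variance decomposition (see Efron and Stein (1981)).

Other papers quantify distortions for particular purposes. Eliaz et al. (2021) bound the false correlation that a wrong recursive model can generate. Levy et al. (2022) show that a sender with many signals can almost fully manipulate a receiver who neglects their correlation. The mechanism of Example 1.1 and configuration IV is a two-signal instance of this neglect. Finally, Ellis and Spiegler (2026) give necessary and sufficient conditions for iterated expectations in a different model. Their agent has a correct prior but propagates information through the true DAG incompletely, whereas the agent here updates a misspecified prior by Bayes' rule.
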